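# Limits of Convex Joint Antenna Selection and Precoding over Complex Channels in Multi-user Massive MISO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Kammoun, Alouini and Al-Naffouri analyzed antenna selection by $\ell_1$ regularization and thresholding over real Gaussian channels. In that model, one radio frequency (RF) chain per user suffices for the signal-to-noise-and-distortion ratio (SINAD) to grow linearly with the signal-to-noise ratio $\mathsf{snr}$. We show that this fails over complex channels, and we determine how much a better regularizer or better post-processing can recover. First, for Gaussian symbols, any complex channel matrix and any convex regularizer, the mean squared residual is at least the number of users minus the mean number of active antennas. We then take the large-system limit of i.i.d. Rayleigh fading and optimize over all channel-independent, strongly convex, sign-symmetric regularizers, separable or not. With one RF chain per user and arbitrary channel-independent post-processing, the best SINAD is asymptotic to $\sqrt{3\,\mathsf{snr}/2}$ as $\mathsf{snr}\to\infty$. This is only 0.88 dB above blind selection. If the selected antennas are instead re-precoded optimally, the best SINAD is asymptotic to $\mathsf{snr}^{3/4}/\sqrt2$. A greedy precoder attains linear growth. With $\chi\in(1,2)$ RF chains per user, the high-SNR slope of the SINAD of post-processed precoders is at most $(\chi-1)/(2-\chi)$, for every fixed ratio of antennas to users. Thresholding on a subarray, without a peak constraint, attains these three limits, the last one when the array is large enough.

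## I. Introduction

A massive multiple-input single-output (MISO) base station may have many more antennas than it can afford RF chains. Antenna selection connects the $k$ available chains to a subset of the $n$ antennas in order to serve $m$ users. Choosing the subset jointly with the transmitted vector is a sparse least squares problem. A standard approach replaces the sparsity constraint by a convex regularizer [2].

Ma, Kammoun, Alouini and Al-Naffouri [1] gave a rigorous analysis of this approach for the $\ell_1$ norm. They also showed that it can be improved by solving a less regularized problem and discarding the weak entries of the solution. Their experiments on thresholding use $k$ close to $m$, and their channel is real-valued for simplicity. Two questions follow. How much more can be gained from other regularizers and other post-processing maps? Does the answer carry over to complex baseband channels?

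In this paper we answer these questions for complex channels at high SINAD. The results are the following.

1. **Convex regularization alone.** For Gaussian symbols and any complex channel matrix, no convex regularizer yields a smaller mean squared residual than a fixed set of the same number of linearly independent antennas (Theorem 1).
2. **Post-processing.** For i.i.d. Rayleigh fading, we bound from below the number of RF chains needed by any channel-independent, strongly convex regularizer followed by any channel-independent map (Theorem 3). The sharper form of the bound assumes sign symmetry. Thresholding on a subarray matches it to leading order (Theorem 4).
3. **Refitting.** Under the same assumptions, including sign symmetry, the selected antennas are themselves a poor choice. At $k=m$, the best vector supported on them has SINAD at most $(1+o(1))\,\mathsf{snr}^{3/4}/\sqrt2$, and this is attained (Theorem 5). Greedy selection gives a SINAD of order $\mathsf{snr}$ (Proposition 1).

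The reason is geometric. A complex antenna has two real degrees of freedom. A nonexpansive map that sometimes switches an antenna off must also contract its phase direction when it is on. For a circular Gaussian input, this loss cancels the benefit of switching.

The closest earlier works are as follows. Bereyhi et al. [2] study complex channels with separable regularizers by the replica method. The savings they report are compatible with our bounds, which are restrictive only for $k<2m$ and large SINAD. Maleki et al. [3] analyze the complex LASSO for signal recovery, and Wu et al. [4] analyze a convex relaxation followed by one-bit quantization. It is classical that a complex $\ell_1$ minimizer may have more than $m$ nonzero entries [5, Ch. 3]. The idea of proving a barrier for all convex penalties through their proximal maps appears in Celentano and Montanari [6], for real-valued estimation. We know of no earlier converse over all such regularizers for complex antenna selection.

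The Gaussian min-max theorem of [1] is real-valued and specific to thresholding. Comparison theorems for matrix variables have appeared recently [7], [8], but we do not use them. We instead change variables through the optimality conditions, in the spirit of Kac–Rice formulas [9] and estimator augmentation [10]. The resulting bound is uniform in the regularizer and retains the whole Gram matrix of the channel, which refitting requires. Theorem 1 uses the second-order Stein formula of Bellec and Zhang [11].

Section II describes the model. Sections III, IV and V treat convex regularization alone, post-processing and refitting, respectively. Section VI concludes, and the appendices contain the proofs.

**Notations.** We write $v^*$ for the conjugate transpose, $\|v\|_0$ for the number of nonzero entries, and $v_S$ for $v$ with the entries outside $S$ set to zero. Also $(y)_+=\max(y,0)$. Convexity, derivatives and determinants refer to the identification of $\mathbb C^n$ with $\mathbb R^{2n}$. A sequence of events is *negligible* if their probabilities are at most $Ce^{-cm}$ for some $C,c>0$.

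## II. System model

Let $H\in\mathbb C^{m\times n}$ be the channel and $s\in\mathbb C^m$ the symbol vector. The base station computes $f\in\mathbb C^n$ with $\|f\|_0\le k$ and transmits $f/\|f\|$. Each user receives noise of variance $\sigma^2=1/\mathsf{snr}$ and multiplies its signal by $\|f\|$. The mean squared error per user is
$$\mathcal E(f)=\frac1m\|Hf-s\|^2+\sigma^2\|f\|^2. \tag{1}$$
Up to normalization, this is the objective of the $\ell_0$ problem in [1, Eq. (4)].

The precoders under study start from
$$\hat x\in\arg\min_{x\in\mathbb C^n}\ \|Hx-s\|^2+g(x), \tag{2}$$
which we call the primary optimization (PO) problem. Except in Section III, we work under the following assumptions.

**Assumption 1.** The dimensions grow with $m/n\to\delta\in(0,1)$ and $k/m\to\chi\in(0,1/\delta)$, while $\sigma>0$ is fixed.

**Assumption 2.** The entries of $H$ and $s$ are independent $\mathcal{CN}(0,1)$ variables.

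**Assumption 3.** The regularizer is deterministic and has the form $g=g_0+\lambda\|\cdot\|^2$. Here $g_0:\mathbb C^n\to[0,\infty]$ is convex and lower semicontinuous with $g_0(0)=0$, and $\lambda\in(0,1]$ satisfies $\log(1/\lambda)=o(m)$. Otherwise $g$ may depend on the dimensions arbitrarily.

**Assumption 4.** The value of $g$ does not change when one entry of its argument changes sign.

These assumptions allow peak constraints, antenna-dependent weights and non-separable penalties. They cover the regularizer of [1] whenever its ridge coefficient is positive.

**Post-processed and refitted precoders.** A *post-processed* precoder outputs $f=T(\hat x)$, where $T$ is any deterministic Borel map with $k$-sparse values. A *refitted* precoder chooses a set $S=S(\hat x)$ of $k$ antennas by any deterministic Borel rule. It then uses $H$ and $s$ to minimize $\mathcal E$ over the vectors supported on $S$.

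**SINAD.** Suppose that $\|s\|^2=m$ and $Hf=cs+v$ with $v\perp s$. The SINAD is then $\Gamma=|c|^2/(\|v\|^2/m+\sigma^2\|f\|^2)$, and $\min_\zeta\mathcal E(\zeta f)=1/(1+\Gamma)$. Accordingly, we say that a sequence of precoders *attains* $\Gamma$ if the event $\{\mathcal E(f)\le1/(1+\Gamma)\}$ is not negligible. This weak requirement strengthens the converses. The thresholded precoders constructed below meet their targets outside a negligible event.

Let $\Gamma_{\rm pp}(\chi,\mathsf{snr})$ and $\Gamma_{\rm rf}(\chi,\mathsf{snr})$ be the suprema of the values attained by the two classes under Assumptions 1–4. Both are nondecreasing in $\mathsf{snr}$, and we write $\mathsf{snr}=\infty$ for their limits. Limits in $\mathsf{snr}$ or $\chi$ are always taken after $m\to\infty$, with $\delta$ fixed.

**Blind selection.** For a fixed set of $k$ antennas, the Marchenko–Pastur law shows that the minimum of $\mathcal E$ converges to the positive root $\mu$ of
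$$\frac1\mu=1+\frac{\chi}{\mu+\sigma^2}. \tag{3}$$
Blind selection therefore reaches the SINAD $\Gamma$ when
$$\chi=1+\gamma-\frac1{1+\Gamma},\qquad\gamma:=\frac{\Gamma}{\mathsf{snr}}. \tag{4}$$

**Other constellations.** By unitary invariance, the law of $(\hat x,\mathcal E)$ depends on $s$ only through $\|s\|$. Consider BPSK or QPSK symbols whose common power is drawn uniformly from $[1,1+1/m]$. The density of $\|s\|^2$ is then at most $C\sqrt m$ times its density under Assumption 2. Negligible events stay negligible, so Theorems 3–5 also hold for these symbols.

## III. Antenna selection via convex regularization alone

The first result holds in every dimension and needs no channel model. The regularizer may even be designed with knowledge of $H$.

**Theorem 1 (Residual and sparsity).** *Let $H\in\mathbb C^{m\times n}$ be arbitrary and let $s\sim\mathcal{CN}(0,I_m)$. Let $g$ be a proper convex function, not depending on $s$, such that (2) has a solution for every $s$. Then every measurable choice of solution satisfies*
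$$\mathbb E\|s-H\hat x\|^2\ \ge\ m-\mathbb E\|\hat x\|_0. \tag{5}$$

*Proof.* See Appendix A. ∎

Equality holds for least squares on any fixed set of linearly independent columns. The inequality is false over the reals. For $m=n=1$, soft thresholding of a real standard Gaussian at a small level $\ell$ has residual at most $\ell^2$, while its output vanishes with probability of order $\ell$.

Theorem 1 concerns the unscaled residual. It does not account for the receiver gain, the transmit power or thresholding. The next section includes all three.

## IV. Antenna selection via post-processing

### A. The auxiliary problem

Let $z\in\mathbb C^n$ and $G\in\mathbb C^{(m-1)\times n}$ have independent $\mathcal{CN}(0,1)$ entries. For $b>0$ and $\tau\ge1$, the auxiliary optimization (AO) problem and its associated variables are
$$x=\arg\min_v\ b\Big\|v-\frac{\tau z}{\sqrt m}\Big\|^2+g(v),\quad \eta=\frac{\sqrt m\,x}{\tau},\quad h=z-\eta,\quad w=\frac{b\tau}{\sqrt m}+h^*x. \tag{6}$$
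The map $z\mapsto\eta$ is a proximal map. It is 1-Lipschitz and vanishes at $0$, and so does $z\mapsto h$.

Put $\tau_x=(1+\|x\|^2)^{1/2}$ and $\Sigma=(I+xx^*)^{-1}$, and define
$$\mathcal E^{\rm AO}(f)=\frac1m|w-h^*f|^2+\frac1m\|G\Sigma^{1/2}(x-f)\|^2+\sigma^2\|f\|^2. \tag{7}$$
The role of the usual fixed-point equations is played by the event
$$\mathcal C_\epsilon=\Big\{\tau\le\tau_x\le(1+\tfrac1m)\tau,\quad \big|w-\sqrt m/\tau\big|\le\epsilon\sqrt m\Big\}. \tag{8}$$

**Theorem 2 (Comparison of the PO and the AO).** *Under Assumptions 1–3, for every $\epsilon>0$ there are $C,c>0$ such that, for every Borel set $\mathcal A$ of pairs formed by a vector and a quadratic function,*
$$\mathbb P\big[(\hat x,\mathcal E)\in\mathcal A\big]\le e^{o(m)}\sup_{b>0,\ \tau\ge1}\mathbb P\big[(x,\mathcal E^{\rm AO})\in\mathcal A,\ \mathcal C_\epsilon\big]^{1/2}+Ce^{-cm}. \tag{9}$$

*Proof.* See Appendix B. ∎

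### B. A lower bound on the number of RF chains

**Theorem 3 (Converse for post-processing).** *There is a constant $C$, depending only on $\delta$, with the following property. Under Assumptions 1–3, if a post-processed precoder attains $\Gamma\ge1$, then, with $\gamma=\Gamma/\mathsf{snr}$,*
$$\chi\ \ge\ 1+\frac{\gamma}{1+\gamma}-\frac{C}{\sqrt\Gamma}. \tag{10}$$
*If Assumption 4 also holds, then*
$$\chi\ \ge\ 1+\gamma-\frac{3}{2\Gamma}-C\Big(\gamma+\frac1\Gamma\Big)^{13/12}. \tag{11}$$

*Proof.* See Appendix D. ∎

Compare (11) with (4). Near $k=m$, all the freedom in $g$ and $T$ can only change the coefficient of $1/\Gamma$ from $1$ to $3/2$.

### C. Optimality of thresholding on a subarray

Fix $N<1/\delta$. Let $g(x)=\lambda_1\|x\|_1+\lambda_2\|x\|^2$ for vectors supported on the first $\lceil Nm\rceil$ antennas, and $g=\infty$ otherwise. Let $T$ keep the $k$ entries of largest modulus and multiply them by a constant. We call this the *subarray thresholded precoder*. It is the $k$-selection precoder of [1], restricted to a subarray and without a peak constraint.

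For $\xi\sim\mathcal{CN}(0,1)$ and $\ell\ge0$, let $A_1(\ell)=\mathbb E[|\xi|(|\xi|-\ell)_+]$ and $A_2(\ell)=\mathbb E[(|\xi|-\ell)_+^2]$. Integration by parts gives
$$A_j(\ell)=e^{-\ell^2}-j\ell\int_\ell^\infty e^{-y^2}dy,\qquad j=1,2. \tag{12}$$
The ratio $e^{-\ell^2}/A_1(\ell)$ equals $1$ at $\ell=0$ and tends to $2$ as $\ell\to\infty$. For $\chi\in(1,2)$, let $\ell_\chi$ be a point at which it equals $\chi$.

**Theorem 4 (Achievability).** *Under Assumptions 1 and 2, a subarray thresholded precoder satisfies $\mathcal E(f)\le1/(1+\Gamma)$ outside a negligible event in each of the following cases.*

*(i) $\chi e^{1/\Gamma}<1/\delta$ and*
$$\chi>\frac{\Gamma}{1+\Gamma}\Big(\gamma+\Gamma\big(1-e^{-1/\Gamma}\big)\Big). \tag{13}$$

*(ii) $1<\chi<2$, $\delta<A_1(\ell_\chi)$ and $\Gamma<\frac{\chi-1}{2-\chi}\,\mathsf{snr}$.*

*Proof.* See Appendix E. ∎

The right side of (13) is $1+\gamma-\frac3{2\Gamma}+O((\gamma+1/\Gamma)^2)$, which matches (11). Substituting $\Gamma=c\sqrt{\mathsf{snr}}$, $\Gamma=c/(1-\chi)$ and $\Gamma=c\,\mathsf{snr}$ in Theorems 3 and 4 gives the following limits.

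**Corollary 1 (Best SINAD with post-processing).** *Under Assumptions 1–4,*
$$\lim_{\mathsf{snr}\to\infty}\frac{\Gamma_{\rm pp}(1,\mathsf{snr})}{\sqrt{\mathsf{snr}}}=\sqrt{\frac32},\qquad\lim_{\chi\uparrow1}\,(1-\chi)\,\Gamma_{\rm pp}(\chi,\infty)=\frac32.$$
*For $1<\chi<2$,*
$$\limsup_{\mathsf{snr}\to\infty}\frac{\Gamma_{\rm pp}(\chi,\mathsf{snr})}{\mathsf{snr}}\le\frac{\chi-1}{2-\chi},$$
*with equality when $\delta<A_1(\ell_\chi)$.*

Blind selection has slope $\chi-1$. For $\chi<2$, the high-SNR gain over blind selection is thus at most $1/(2-\chi)$, however small $\delta$ is. Letting $\chi\uparrow2$ shows that, with two RF chains per user, the gain is unbounded as $\delta\to0$.

## V. Antenna selection via refitting

### A. Best performance on the selected antennas

A natural remedy for the thresholding error is to use (2) only to choose the antennas. This improves the exponent, but it does not restore linear growth.

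**Theorem 5 (Best SINAD with refitting).** *Under Assumptions 1–4,*
$$\lim_{\mathsf{snr}\to\infty}\frac{\Gamma_{\rm rf}(1,\mathsf{snr})}{\mathsf{snr}^{3/4}}=\frac1{\sqrt2},\qquad\lim_{\chi\uparrow1}\,(1-\chi)^2\,\Gamma_{\rm rf}(\chi,\infty)=\frac12.$$
*Both limits are attained by refitting on the support of a subarray thresholded precoder.*

*Proof.* See Appendices D and E. ∎

### B. Comparison with real channels and with greedy selection

Over real channels these losses do not occur. In [1, Proposition 1, Theorem 3 and Corollary 2], take $\lambda_2=0$, let the peak power tend to infinity, and then let $\lambda_1\to0$. The fraction of active antennas tends to $\delta$ from below, and the SINAD tends to
$$\Big(\frac{\delta}{\mathbb E(|Y|-\ell)_+^2}-1\Big)\mathsf{snr},\qquad Y\sim\mathcal N(0,1),\quad\mathbb P[|Y|>\ell]=\delta.$$
The coefficient is positive, because $\mathbb E(|Y|-\ell)_+^2<\mathbb E[|Y|(|Y|-\ell)_+]=\delta$.

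Over complex channels, the losses are not inherent in the $\ell_0$ problem. They are avoided by a variant of classical forward selection [13] that draws fresh candidates at each step, as in sparse regression codes [14].

**Proposition 1 (A greedy benchmark).** *Under Assumptions 1 and 2, for large $m$ and $k\le m-1$, a polynomial-time precoder outputs a $k$-sparse $f$ with*
$$\mathbb E\,\mathcal E(f)\le C\big(\mathsf{snr}^{-1}+(1-k/m)^{25/12}\big),$$
*where $C$ depends only on $\delta$.*

*Proof.* See Appendix F. ∎

The table collects the leading-order SINAD over complex channels. Its last row follows from Proposition 1 and Markov's inequality.

| Precoder | $\chi=1$, $\mathsf{snr}\to\infty$ | $\mathsf{snr}=\infty$, $\chi=1-\epsilon\uparrow1$ |
|---|---|---|
| Blind selection | $\mathsf{snr}^{1/2}$ | $1/\epsilon$ |
| Best post-processed | $\sqrt{3/2}\ \mathsf{snr}^{1/2}$ | $3/(2\epsilon)$ |
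| Best refitted | $\mathsf{snr}^{3/4}/\sqrt2$ | $1/(2\epsilon^2)$ |
| Greedy | at least $c\,\mathsf{snr}$ | at least $c\,\epsilon^{-25/12}$ |

## VI. Conclusion

Over complex Rayleigh channels, thresholding on a suitable subarray is asymptotically optimal at high SINAD among the post-processed precoders of Section II, and also among the refitted ones near $k=m$. With one RF chain per user, however, the SINAD exponents of these two classes are $1/2$ and $3/4$. Greedy selection has exponent $1$, as does $\ell_1$ regularization over real channels. The real-valued model therefore overstates what a single convex program can achieve in this regime.

We have not determined the optimum at finite SNR, or whether (11) and Theorem 5 hold without sign symmetry. Repeated rounds of optimization and pruning, and channel-dependent regularizers, also lie outside Theorems 3–5.

## Appendix A. Proof of Theorem 1

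The second-order Stein formula [11, Theorem 2.1(ii) and Eq. (2.7)] states that, for $s\sim\mathcal N(0,\frac12I_{2m})$ and a Lipschitz vector field $v$,
$$\mathbb E\Big[\big(s^Tv(s)-\tfrac12\operatorname{div}v(s)\big)^2\Big]=\tfrac12\mathbb E\|v(s)\|^2+\tfrac14\mathbb E\operatorname{tr}\big[(\nabla v(s))^2\big]. \tag{14}$$

Let $r(s)=s-H\hat x(s)$. The optimal value of (2), as a function of $s$, is the Moreau envelope of the convex function $y\mapsto\inf\{g(x):Hx=y\}$. It is convex, with gradient $2r(s)$. Hence $r$ is 1-Lipschitz, and its Jacobian $B$ is symmetric positive semidefinite almost everywhere.

Let $J$ be the real matrix of multiplication by $\mathrm i$, so that $J^T=-J$. Apply (14) to $v=Jr$. Its left side is nonnegative, so
$$\mathbb E\|r\|^2\ge\tfrac12\,\mathbb E\operatorname{tr}(BJBJ^T).$$

Fix a set $S$, and let $\Pi$ project onto the orthogonal complement of the complex span of the columns of $H$ indexed by $S$. On the set of $s$ for which $\hat x(s)$ has support $S$, the Lipschitz function $\Pi(s-r(s))$ vanishes. Its derivative therefore vanishes almost everywhere on that set, which gives $\Pi B=\Pi$.

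Since $B$ is symmetric positive semidefinite, it follows that $B\succeq\Pi$. Since $\Pi$ commutes with $J$, we also have $JBJ^T\succeq\Pi$. Thus $\operatorname{tr}(BJBJ^T)\ge\operatorname{tr}\Pi\ge2(m-|S|)$, and (5) follows. ∎

## Appendix B. Proof of Theorem 2

**Organization of the proof.** We change variables twice: from the symbols to the residual, and then from one row of the channel to $z$. The following lemma bounds the first Jacobian by the second.

### B.I. A determinant bound

**Lemma 1.** *Let $D$ be a real-linear, symmetric, positive semidefinite map on $\mathbb C^n$. For every $b>0$,*
$$\big(\mathbb E[\det(I+GDG^*)^2]\big)^{1/2}\le((m+2)!)^2\,b^{-2m}e^{2b}\det(I+bD).$$

*Proof.* Adding a row to $G$ can only increase the determinant, so assume that $G$ has $m$ rows. Let $d_i$ and $v_i$ be the eigenvalues and real-orthonormal eigenvectors of $D$. Expansion in principal minors gives
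$$\det(I+GDG^*)=\sum_{|K|\le2m}V_K\prod_{i\in K}d_i,$$
where $V_K$ is the real Gram determinant of $(Gv_i)_{i\in K}$.

The real span of $(v_i)_{i\in K}$ has an orthonormal basis in which the skew form $\operatorname{Im}(v^*v')$ is block diagonal. All blocks have size two, except for a final block of size one when $|K|$ is odd. This change of basis preserves $V_K$. Different blocks are orthogonal over $\mathbb C$, so their images under $G$ are independent.

Expose the blocks in the order $i=0,1,\dots$. If the Gram determinant so far is nonzero, the earlier images span a real space of dimension $2i$. Block $i$ multiplies the determinant by at most the product of the squared distances from its images to that space. Conditionally on the earlier blocks, each squared distance has the Gamma law of shape $q=m-i$.

By Cauchy–Schwarz, the second moment of this product is at most $q(q+1)(q+2)(q+3)\le(q+2)^4$. For a block of size one, it is $q(q+1)\le(q+2)^2$. With $l_1=\lceil|K|/2\rceil$ and $l_2=\lfloor|K|/2\rfloor$, we obtain
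$$(\mathbb EV_K^2)^{1/2}\le\prod_{j=1}^2\frac{(m+2)!}{(m-l_j)!}\le((m+2)!)^2e^{2b}b^{|K|-2m},$$
where the last step uses $b^q/q!\le e^b$. Minkowski's inequality completes the proof. ∎

### B.II. The changes of variables

Let $X(\xi)=\arg\max_x\{2\operatorname{Re}\xi^*x-g(x)\}$. This map is the gradient of a convex function, it is $1/\lambda$-Lipschitz, and $X(0)=0$. Its derivative $D$ satisfies $0\preceq D\preceq I/\lambda$ almost everywhere. With $r=s-H\hat x$, the optimality condition of (2) reads $\hat x=X(H^*r)$.

*Step 1: localization.* Outside a negligible event, $\|H\|^2\le36n$ and $m/2\le\|s\|^2\le2m$. Comparison with $x=0$ gives $\|r\|^2+\lambda\|\hat x\|^2\le2m$. Moreover $\|s\|\le(1+36n/\lambda)\|r\|$.

Thus $R=\|r\|$ lies in a fixed interval $\mathcal I$ with $\int_{\mathcal I}dR/R=o(m)$, and $1+\|\hat x\|^2\le e^{o(m)}$. The first condition in (8) therefore holds for $\hat x$ with one of polynomially many values $\tau=(1+1/m)^j$. By a union bound we may fix $\tau$. Below, $\mathbf 1$ denotes the indicator of $\mathcal A$ and of these restrictions.

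*Step 2: from $s$ to $r$.* For fixed $H$, the map $r\mapsto s=r+HX(H^*r)$ is the identity plus a Lipschitz monotone map. It is therefore a bi-Lipschitz bijection. For each $r\ne0$ the vector $H^*r$ has a density, so $X$ is differentiable at $H^*r$ for almost every pair $(H,r)$. The Jacobian is then $\det(I+HDH^*)$.

For fixed $r$, rotate $\mathbb C^m$ so that $r=(R,0,\dots,0)^T$. Write $h^*$ for the first row of $H$ and $G_1$ for the remaining rows. With $x=X(Rh)$ and $w=R+h^*x$,
$$s=(w,\ G_1x),\qquad s-Hf=\big(w-h^*f,\ G_1(x-f)\big).$$
In polar coordinates, the probability to be bounded equals
$$\frac{2}{(m-1)!}\int_{\mathcal I}R^{2m}\,\mathbb E_{h,G_1}\Big[\mathbf 1\,e^{-|w|^2-\|G_1x\|^2}\det(I+HDH^*)\Big]\frac{dR}{R}, \tag{15}$$
where $h$ and $G_1$ are independent and standard Gaussian.

The map $hh^*$ has real rank two, so
$$\det(I+HDH^*)\le(1+36n/\lambda)^2\det(I+G_1DG_1^*).$$
The weight $e^{-\|G_1x\|^2}$ contributes a factor $\tau_x^{2-2m}$ and changes the law of $G_1$ to that of $G\Sigma^{1/2}$. The function $\mathcal E$ then takes the form (7).

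Put $b=\sqrt mR/\tau$. Apply Cauchy–Schwarz in $G$, then Lemma 1, and then the inequality $\det(I+b\Sigma^{1/2}D\Sigma^{1/2})\le\det(I+bD)$. The expectation over $G$ is at most
$$\mathbb P_G[\mathcal A]^{1/2}\,((m+2)!)^2\,b^{-2m}e^{2b}\det(I+bD).$$

*Step 3: from $h$ to $z$.* The map $h\mapsto z=h+\sqrt m\,X(Rh)/\tau$ is a bi-Lipschitz bijection with Jacobian $\det(I+bD)$. In terms of $z$, the variables $x,h,w$ are exactly those of (6). With $z_0=w-\sqrt m/\tau$, expanding the squares gives
$$\|z\|^2+|z_0|^2=\|h\|^2+|w|^2-2b+m\tau_x^2/\tau^2.$$
Since $1\le\tau_x/\tau\le1+1/m$, it follows that
$$R^{2m}\tau_x^{2-2m}b^{-2m}e^{2b-\|h\|^2-|w|^2}\le\tau_x^2\,m^{-m}e^{m+3}\,e^{-\|z\|^2-|z_0|^2}.$$

By Stirling's formula, $((m+2)!)^2m^{-m}e^m/(m-1)!$ grows polynomially. Hence (15) is at most
$$e^{o(m)}\sup_b\ \mathbb E_z\Big[\mathbf 1_{\{\tau\le\tau_x\le(1+1/m)\tau\}}\,e^{-|z_0|^2}\,\mathbb P_G[\mathcal A]^{1/2}\Big].$$
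The region $|z_0|>\epsilon\sqrt m$ contributes at most $e^{o(m)-\epsilon^2m}$. On the remaining region, Jensen's inequality gives (9). ∎

## Appendix C. Study of the AO problem

### C.I. Removing the Gaussian matrix

For $\beta\in(0,1]$, define
$$\mathcal E_\beta(f)=\frac1m|w-h^*f|^2+\beta\|\Sigma^{1/2}(x-f)\|^2+\sigma^2\|f\|^2.$$
Let $\tilde f=(-f,1)$ and $u=(-x,1)/\tau_x$, both in $\mathbb C^{n+1}$. The matrix $L=\Sigma^{1/2}[I,\ x]$ satisfies $LL^*=I$ and $Lu=0$. Therefore
$$L\tilde f=\Sigma^{1/2}(x-f),\qquad L^*L=I-uu^*. \tag{16}$$

**Lemma 2.** *Fix $\epsilon>0$ and a realization of $z$ with $\|z\|^2\le2n$ and $|w|\le2\sqrt m$. Let $f$, and a set $S$ of size $k$, be determined by $z$. Outside an event of probability at most $Ce^{-cm}$, uniformly in these data,*
$$|\mathcal E^{\rm AO}(f)-\mathcal E_1(f)|\le\epsilon\,\mathcal E_1(f),\qquad\Big|\min_{\operatorname{supp}f'\subset S}\mathcal E^{\rm AO}(f')-\min_{\operatorname{supp}f'\subset S}\mathcal E_\mu(f')\Big|\le\epsilon,$$
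*where $\mu$ is defined by (3).*

*Proof.* The first claim is the concentration of a Gamma variable of shape $m-1$.

For the second, we use the following case of [12, Theorem 1]. Let $A$ and $Q$ be deterministic Hermitian positive semidefinite $p\times p$ matrices of bounded norm. Let $W$ be a standard complex Gaussian $m'\times p$ matrix with $p/m'\to\chi$. Then, for deterministic unit vectors $v$, almost surely
$$v^*\Big[\big(A+\tfrac1{m'}Q^{1/2}W^*WQ^{1/2}+\sigma^2I\big)^{-1}-\big(A+\mu_pQ+\sigma^2I\big)^{-1}\Big]v\to0.$$
Here $\mu_p>0$ solves $\mu_p^{-1}=1+\frac1{m'}\operatorname{tr}[Q(A+\mu_pQ+\sigma^2I)^{-1}]$.

Restrict $\tilde f$ to the $k+1$ coordinates $S\cup\{n+1\}$. By (7) and (16), $\mathcal E^{\rm AO}+\sigma^2$ is a quadratic form in $\tilde f$ whose matrix $M$ has the law of the random matrix above, with $m'=m-1$. The matrix $A$ has rank at most one and bounded norm. The matrix $Q$ is the restriction of $\frac{m-1}{m}(I-uu^*)$. Hence $\mu_p\to\mu$.

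The minimum of the quadratic form, subject to the last coordinate being $1$, is $1/(M^{-1})_{k+1,k+1}$. The same formula applies to $\mathcal E_\mu+\sigma^2$, for which this matrix entry is at least $1/(5+\sigma^2)$.

The entry $(M^{-1})_{k+1,k+1}$ is bounded by $\sigma^{-2}$, so the cited result also gives convergence of its mean. This convergence is uniform, since it holds along every sequence of data. Finally, differentiation shows that the entry is a $2\sigma^{-3}m^{-1/2}$-Lipschitz function of $G$. Gaussian concentration proves the claim. ∎

### C.II. Two inequalities for nonexpansive maps

Write $\rho_i=|z_i|$, $e_i=|\eta_i|$ and $t_i=\rho_i-e_i$. For $\nu>0$, let
$$\varphi(e)=\min(1,e^2/\nu^2),\qquad\Phi(e)=\int_0^e\varphi(y)\,dy.$$
These functions satisfy $e-\frac23\nu\le\Phi(e)\le e\varphi(e)$.

**Lemma 3.** *For every $i$ and every $\nu>0$,*
$$\mathbb E\Big(\rho_i^2-t_i^2-\tfrac43\nu t_i-\tfrac12\nu^2\Big)_+\le\mathbb E\,\varphi(e_i). \tag{17}$$
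*Under Assumption 4, we also have $0\le t_i\le\rho_i$ and*
$$\mathbb E\big[2\rho_i\Phi(e_i)\big]\le\mathbb E\big[\varphi(e_i)(2-t_i/\rho_i)\big]. \tag{18}$$

*Proof.* Condition on the phase of $z_i$ and on all other coordinates. Then $\rho=\rho_i$ has density $2\rho e^{-\rho^2}$, and $e_i=e(\rho)$ is a 1-Lipschitz function of $\rho$.

Since $\mathbb P[\rho>y]=e^{-y^2}$, every nonnegative function $F$ satisfies $\mathbb EF(\rho)=\mathbb E\int_0^\rho F(y)\,2y\,dy$. For $y\le\rho$ we have $e(y)\ge y-t$, where $t=\rho-e(\rho)$. Hence
$$\mathbb E\varphi(e(\rho))\ge\mathbb E\int_0^\rho\varphi((y-t)_+)\,2y\,dy\ge\mathbb E\big(\rho^2-W(t)\big)_+,$$
where $W(t)=\int_0^\infty[1-\varphi((y-t)_+)]\,2y\,dy$. Direct computation gives $W(0)=\nu^2/2$, $W'(0)=4\nu/3$ and $W''(t)=2[1-\varphi((-t)_+)]\le2$. Thus $W(t)\le t^2+\frac43\nu t+\frac12\nu^2$ for all real $t$, which proves (17).

Under Assumption 4, uniqueness of the minimizer in (6) forces $e(0)=0$, and so $0\le e(\rho)\le\rho$. Integration by parts gives
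$$\mathbb E[(2\rho-1/\rho)\Phi(e(\rho))]=\mathbb E[\varphi(e(\rho))e'(\rho)]\le\mathbb E\varphi(e(\rho)).$$
Since $\Phi(e)/\rho\le\varphi(e)(1-t/\rho)$, this proves (18). ∎

### C.III. From the AO to the PO

The integrands in (17) and (18) are functions of $(\rho_i,e_i)$ with gradient $O(1+\rho_i+e_i)$. For (18), this holds on the convex domain $0\le e_i\le\rho_i$, because $\varphi(e)\le e/\nu$.

The average over $i$ of any such function is $O(m^{-1/2})$-Lipschitz in $z$ on the ball $\|z\|^2\le2n$, and it grows at most quadratically outside. By Gaussian concentration, it lies within $\epsilon$ of its mean outside a negligible event, uniformly in $g$, $b$ and $\tau$.

Fix finitely many statistics with this concentration property. A *typical sequence* is a subsequence of dimensions, together with parameters $(b,\tau)$ and realizations $(z,G)$, along which the following hold:

- the event $\mathcal C_\epsilon$ holds with $\epsilon\to0$, and $\|z\|^2/n\to1$;
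- the chosen statistics differ from their means by $o(1)$;
- the errors in Lemma 2, for the precoder under study, tend to zero.

For a fixed tolerance $\epsilon$, the part of $\mathcal C_\epsilon$ on which another requirement fails is negligible. Applying Theorem 2 with tolerances decreasing to zero gives the following principle: *if a PO event is not negligible, then the corresponding AO event holds along some typical sequence.*

Along a typical sequence, (6) and (8) give
$$\frac{\|\eta\|^2}m=1-\frac1{\tau^2}+o(1),\qquad\frac{b+z^*\eta}{m}=1+o(1). \tag{19}$$
Let $\|f\|$ be bounded and put $\alpha=z^*f/\sqrt m$. Then $(w-h^*f)/\sqrt m=u^*\tilde f-\alpha+o(1)$. Together with (16), this yields
$$\mathcal E_\beta(f)=\beta\|\tilde f-\alpha u\|^2+(1-\beta)|u^*\tilde f-\alpha|^2+\sigma^2\|f\|^2+o(1). \tag{20}$$

If $\alpha\ne0$, write $f=\alpha\psi/\sqrt m$, so that $z^*\psi=m$. Since $u=(-\eta/\sqrt m,\,1/\tau)+o(1)$,
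$$\begin{aligned}\|\tilde f-\alpha u\|^2&=\frac{|\alpha|^2}{m}\|\psi-\eta\|^2+\Big|1-\frac\alpha\tau\Big|^2+o(1),\\ u^*\tilde f-\alpha&=\frac\alpha m\,\eta^*(\psi-\eta)+\frac1\tau\Big(1-\frac\alpha\tau\Big)+o(1).\end{aligned} \tag{21}$$
We will also use, for $V\ge0$, the identity
$$\min_\alpha\ \big\{|\alpha|^2V+|1-\alpha/\tau|^2\big\}=\frac{V}{V+\tau^{-2}}. \tag{22}$$

## Appendix D. Proofs of the converses

In this appendix, $C$ and $\theta_0$ denote positive constants that depend only on $\delta$. Given $\Gamma\ge1$ and $\gamma>0$, put
$$\theta=\gamma+\frac1\Gamma,\qquad\Gamma'=\frac\Gamma{1+\gamma},\qquad\gamma'=\frac\gamma{1+\gamma},\qquad M=\theta^{-1/12}.$$
The statistics defining a typical sequence are the averages of $\rho_i(\rho_i-M)_+$ and of the integrands in Lemma 3, for $\nu^2\in\{1/\Gamma',\,2/\Gamma',\,\theta^{4/3}\}$.

**Lemma 4.** *Let $\beta\in(0,1]$. Suppose that, along a typical sequence, some $k$-sparse vectors $f$ satisfy*
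$$\|\tilde f-\alpha u\|^2+\Big(\frac1\beta-1\Big)|u^*\tilde f-\alpha|^2+\frac\gamma\Gamma\|f\|^2\le\frac1{1+\Gamma}+o(1). \tag{23}$$
*Then (10) holds, and under Assumption 4 so does (11). If Assumption 4 holds, $\beta\le\frac12$ and $\theta\le\theta_0$, then*
$$\chi\ge1+\gamma-\frac1{2\Gamma}-C\theta\big(\theta^{1/12}+\sqrt\beta\big). \tag{24}$$

*Proof.* By (21) and (23), the quantities $\|f\|$, $|\alpha|$, $1/|\alpha|$ and $\tau$ are bounded. Choose a set $S$ of size $k$ containing the support of $f$, and write $\langle F\rangle=\frac1m\sum_{i\in S}F_i$. Define
$$Z^2=\langle\rho^2\rangle,\qquad a=\langle\rho e\rangle,\qquad p=\langle e^2\rangle,\qquad d^2=\frac{\|\eta-\eta_S\|^2}m,$$
$$\Delta^2=\frac{\|\psi-\eta_S\|^2}m,\qquad q^2=\Delta^2+d^2,\qquad j=\frac{\operatorname{Re}z_S^*(\psi-\eta_S)}m.$$
Pass to a subsequence along which all the bounded scalars used below converge, and use the same symbols for their limits. We have $Z^2\le1/\delta$ and $j\le Z\Delta$. Since $z^*\psi=m$, we also have $a\ge1-j$.

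*Step 1: the main inequality.* Equations (19) and (21)–(23) imply
$$1-p\ \ge\ \tau^{-2}\ \ge\ \Gamma q^2+\gamma\|\psi\|^2/m. \tag{25}$$
Cauchy–Schwarz gives $\|\psi\|^2/m\ge\delta$. Hence $\gamma\le1/\delta$, $q^2\le1/\Gamma$ and $p\le1$. Substituting $\|\psi\|^2/m\ge p-2\Delta$ in (25) gives
$$1-p\ge\gamma'(1-2\Delta)+\Gamma'q^2.$$

Next, sum (17) over $i$ and use typicality. On the left, keep only the indices in $S$ and use $\rho^2-t^2=2\rho e-e^2$. On the right, bound $\varphi$ by $1$ on $S$ and by $e_i^2/\nu^2$ outside $S$. This gives
$$2a-p\le\chi+\frac{d^2}{\nu^2}+\frac{\chi\nu^2}2+\frac43\nu\langle t\rangle.$$
Combining the last two displays with $a\ge1-j$, we obtain
$$\gamma'(1-2\Delta)+\Gamma'q^2\ \le\ 1-p\ \le\ \chi-1+2j+\frac{d^2}{\nu^2}+\frac{\chi\nu^2}2+\frac43\nu\langle t\rangle. \tag{26}$$

Take $\nu^2=1/\Gamma'$ and use $2j\le Z^2/\Gamma'+\Gamma'\Delta^2$. Then
$$\chi-1\ge\gamma'(1-2\Delta)-\frac{Z^2+\chi/2}{\Gamma'}-\frac{4\langle t\rangle}{3\sqrt{\Gamma'}}. \tag{27}$$
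Since $\langle t\rangle\le\langle\rho\rangle\le C$ and $\Delta\le\Gamma^{-1/2}$, this proves (10).

*Step 2: the selected entries are barely shrunk.* From now on Assumption 4 holds. We may assume $\chi\le1+\gamma$, since otherwise (11) and (24) are trivial. We may also assume $\theta\le\theta_0$ for a small $\theta_0$, since (11) holds for larger $\theta$ once $C$ is large enough.

Apply (26) with $\nu^2=2/\Gamma'$ and $2j\le2Z^2/\Gamma'+\Gamma'\Delta^2/2$. This gives
$$\Gamma'q^2\le1-p\le\tfrac12\Gamma'q^2+C\big(\theta+\theta^{1/2}\langle t\rangle\big).$$
Therefore
$$1-p\le C\big(\theta+\theta^{1/2}\langle t\rangle\big),\qquad q^2\le C\big(\theta^2+\theta^{3/2}\langle t\rangle\big). \tag{28}$$

Summing (18) in the same way as (17) gives
$$2a-\tfrac43\nu\langle\rho\rangle\le2\chi-\langle t/\rho\rangle+2d^2/\nu^2.$$
Take $\nu=\theta^{2/3}$. Using $a\ge1-Z\Delta$, $\Delta\le\theta^{2/3}+\theta^{-2/3}q^2$ and (28), we find
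$$\langle t/\rho\rangle\le C\big(\theta^{2/3}+\theta^{-4/3}q^2\big)\le C\big(\theta^{2/3}+\theta^{1/6}\langle t\rangle\big).$$

Since $0\le t\le\rho$ and $M\ge1$,
$$t\le M\,t/\rho+\rho(\rho-M)_+,\qquad\rho t\le Mt+\rho(\rho-M)_+.$$
Typicality gives $\langle\rho(\rho-M)_+\rangle\le CM^{-7}$. Hence $\langle t\rangle\le C\theta^{7/12}+C\theta^{1/12}\langle t\rangle$. For small $\theta_0$, the last term can be absorbed. With (25) and (28), we conclude that
$$\langle t\rangle\le C\theta^{7/12},\qquad Z^2\le p+2\langle\rho t\rangle\le1+C\theta^{1/2},\qquad q\le C\theta,\qquad\tau^{-2}\le C\theta. \tag{29}$$
Substituting (29) and $\chi\le1+\theta$ in (27) proves (11).

*Step 3: small $\beta$.* By (21) and (23), we have $|1-\alpha/\tau|\le\theta^{1/2}$, so that $|\alpha|\ge\tau/2$. For $\beta\le\frac12$, (23) also gives $|u^*\tilde f-\alpha|\le\sqrt{2\beta\theta}$. The second identity in (21), combined with (29), then yields
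$$\frac1m|\eta^*(\psi-\eta)|\le C\theta\big(\sqrt\beta+\sqrt\theta\big).$$
Moreover $\|z_S-\eta_S\|^2/m=Z^2-2(1-j)+p\le C\theta^{1/2}$. It follows that
$$j=\frac{\operatorname{Re}\eta^*(\psi-\eta)}m+d^2+\frac{\operatorname{Re}(z_S-\eta_S)^*(\psi-\eta_S)}m\le C\theta\big(\sqrt\beta+\theta^{1/4}\big).$$
Using this bound and (29) in (26), with $\nu^2=1/\Gamma'$, proves (24). ∎

**Proof of Theorem 3.** Suppose that $\Gamma$ is attained. By Appendix C.III, $\mathcal E_1(T(x))\le1/(1+\Gamma)+o(1)$ along a typical sequence. In particular, $\|T(x)\|$ is bounded. By (20), condition (23) holds with $\beta=1$, and Lemma 4 applies. ∎

**Proof of the upper bounds in Theorem 5.** Suppose that a refitted precoder attains $\Gamma$. Along a typical sequence, some $k$-sparse $f$ then satisfies $\mathcal E_\mu(f)\le1/(1+\Gamma)+o(1)$. Dividing (20) by $\mu$ gives (23) with $\beta=\mu$ and with $(\Gamma,\gamma)$ replaced by
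$$\bar\Gamma=\mu(1+\Gamma)-1,\qquad\bar\gamma=\bar\Gamma\sigma^2/\mu.$$

First let $\chi=1$ and $\Gamma=c\,\sigma^{-3/2}$, with $c>0$ fixed and $\sigma\to0$. Equation (3) gives $\mu\sim\sigma$, so $\bar\Gamma\sim c\,\sigma^{-1/2}$ and $\bar\gamma\sim c\,\sigma^{1/2}$. Then (24) reads
$$0\ge\sigma^{1/2}\Big(c-\frac1{2c}-o(1)\Big).$$
For small $\sigma$, this excludes every $c>1/\sqrt2$.

Next let $\chi=1-\epsilon$ and $\Gamma=c/\epsilon^2$. A value attained at one SNR is attained at every higher SNR, so we may let $\sigma\to0$. Then $\mu\to\epsilon$ and $\bar\gamma\to0$. As $\epsilon\to0$, we have $\bar\Gamma\sim c/\epsilon$, and (24) gives $\epsilon\le(1+o(1))\,\epsilon/(2c)$. This excludes every $c>1/2$. ∎

## Appendix E. Study of the subarray thresholded precoder

Apply the principle of Appendix C.III to the event that the target is missed. It then suffices to show that, along every typical sequence, the limiting cost is strictly below the target.

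### E.I. Quadratic regularization

Let $N=\chi e^\omega$ with $\omega>0$, and fix $0<c<\min(1,1/N)$. Take $\lambda_1=0$ and $\lambda_2=m(1-cN)(1-c)/c$. On the subarray, $\eta=\hat cz$ with $\hat c=b/(b+\lambda_2)$. The second relation in (19) becomes
$$\frac{\lambda_2}m\,\frac{\hat c}{1-\hat c}+\hat cN=1+o(1).$$
The left side is strictly increasing in $\hat c$ and equals $1$ at $\hat c=c$. Hence $\hat c\to c$, and the first relation in (19) gives $\tau^{-2}\to1-c^2N$.

The selected set $S$ consists of the $k$ largest values of $|z_i|$ on the subarray. The norm $\|z_S\|$ is 1-Lipschitz in $z$, so it may be included among the typical statistics. Since $|z_i|^2$ is exponential, $\|z_S\|^2/m\to Z^2:=\chi(1+\omega)$. We have $\psi=mz_S/\|z_S\|^2$, and therefore
$$\frac{\|\psi\|^2}m\to\frac1{Z^2},\qquad\frac{\|\psi-\eta\|^2}m\to\frac1{Z^2}-2c+c^2N,\qquad\frac{\eta^*(\psi-\eta)}m\to c-c^2N. \tag{30}$$
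The constant in $T$ can be chosen to give $\alpha$ any positive limit.

**Proof of Theorem 4(i).** By (20)–(22) and (30), it suffices that
$$1+2\Gamma c-(1+\Gamma)c^2N>\frac{\Gamma+\gamma}{Z^2}.$$
For $\omega=1/\Gamma$ and $c=\Gamma/((1+\Gamma)N)$, this inequality is exactly (13). This choice has $c<1/N$. It also has $c<1$, because (13) gives $1/c>\Gamma(e^{1/\Gamma}-1)>1$. ∎

**Proof of the lower bounds in Theorem 5.** Take $N>1$, choose $\alpha$ with the same limit as $\tau$, and take $c$ close to $1/N$. By Lemma 2, (20), (21) and (30), the limiting refitted cost exceeds
$$\frac{\mu\,(Z^{-2}-N^{-1})+\sigma^2Z^{-2}}{1-N^{-1}} \tag{31}$$
by at most an arbitrarily small amount.

For $\chi=1$, choose $\omega=\sqrt{2\sigma}$. As $\sigma\to0$, (31) is asymptotic to $(\sigma\omega^2/2+\sigma^2)/\omega=\sqrt2\,\sigma^{3/2}$.

For $\chi=1-\epsilon$, choose $\omega=2\epsilon$ and let $\sigma\to0$. As $\epsilon\to0$, (31) is then asymptotic to $2\epsilon^2$. ∎

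### E.II. Regularization by the $\ell_1$ norm

**Proof of Theorem 4(ii).** Take $N=1/A_1(\ell_\chi)>1$, $\lambda_1=2$ and $\lambda_2=1$. On the subarray,
$$\eta_i=\hat c\,(|z_i|-\ell)_+\frac{z_i}{|z_i|},\qquad\hat c=\frac b{b+1},\qquad\ell=\frac{\sqrt m}{b\tau}.$$
Along a typical sequence, (19) reads
$$\frac bm+\hat cNA_1(\ell)=1+o(1),\qquad\hat c^2NA_2(\ell)=1-\tau^{-2}+o(1).$$

If $b/m$ stayed bounded away from zero along a subsequence, then $\hat c\to1$ and $\ell\to0$, which contradicts $N>1$. Hence $\hat cNA_1(\ell)\to1$. In particular, $\ell$ is bounded and
$$1-\tau^{-2}=\hat c\,\frac{A_2(\ell)}{A_1(\ell)}+o(1).$$
By (12), $A_2(\ell)<A_1(\ell)$ for $\ell>0$. So $\tau\to\infty$ along a subsequence would again force $\hat c\to1$ and $\ell\to0$. Thus $\tau$ is bounded, and $b=\sqrt m/(\ell\tau)\to\infty$. It follows that $\hat c\to1$. Since $A_1$ is strictly decreasing, $\ell\to\ell_\chi$.

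By Hoeffding's inequality, the support size of $\eta$ may be included among the typical statistics. It equals $(Ne^{-\ell_\chi^2}+o(1))m=(\chi+o(1))m$. Keeping the $k$ largest entries therefore removes a vanishing fraction of the energy. Since $z^*\eta/m\to1$, we get $\|\psi-\eta\|^2/m\to0$.

Equation (12) gives $2A_1-A_2=e^{-\ell^2}$. Hence $\|\psi\|^2/m\to2-\chi$ and $\tau^{-2}\to\chi-1$. By (20)–(22), the limiting SINAD is $\frac{\chi-1}{2-\chi}\,\mathsf{snr}$. ∎

## Appendix F. Proof of Proposition 1

Let $d_0=\min(m,\lfloor(n-m)/3\rfloor)$. At step $j=1,\dots,k$, put $d=m-j+1$. Examine one new antenna if $d>d_0$, and four new antennas if $d\le d_0$. Keep the candidate that most reduces the least squares residual, and discard the others. At most $m+3d_0\le n$ antennas are examined. The output $f$ is the least squares solution on the selected set $S$.

*Residual.* Let $\mathcal R_d$ be the expected squared residual when the orthogonal complement of the selected columns has dimension $d$. A candidate multiplies the squared residual by $\upsilon^{1/(d-1)}$, where $\upsilon$ is uniform on $[0,1]$ and independent of the past. The best of $L$ candidates therefore gives
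$$\mathcal R_{d-1}=\mathcal R_d\prod_{i=1}^L\Big(1+\frac1{i(d-1)}\Big)^{-1},\qquad\mathcal R_m=m.$$
Thus $\mathcal R_d=d$ for $d\ge d_0$. Since $1+\frac12+\frac13+\frac14=\frac{25}{12}$ and $d_0$ is of order $m$, we obtain, for all $d$,
$$\mathcal R_d\le Cm(d/m)^{25/12},\qquad\mathcal R_d-\mathcal R_{d-1}\le C(d/m)^{13/12}. \tag{32}$$

*Power.* Write the matrix of selected columns as $QU$, where $Q$ has orthonormal columns and $U$ is upper triangular with positive diagonal. Put $y=Q^*s$.

A new Gaussian column splits into three independent parts: its coordinates in the current span, the length of its orthogonal component, and the direction of that component. The selection uses only the directions. Hence the entries of $U$ are mutually independent and independent of $y$. Those above the diagonal are $\mathcal{CN}(0,1)$, and $U_{jj}^2$ is Gamma of shape $d=m-j+1\ge2$.

Index the entries of $f$ in order of selection, so that $Uf=y$. Let $P_j=\sum_{l\ge j}\mathbb E|f_l|^2$. Back-substitution gives $P_j-P_{j+1}=(\mathbb E|y_j|^2+P_{j+1})/(d-1)$, that is,
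$$\frac{P_j}{d}=\frac{P_{j+1}}{d-1}+\frac{\mathbb E|y_j|^2}{d(d-1)}.$$
Since $\mathbb E|y_j|^2=\mathcal R_d-\mathcal R_{d-1}$, summing over $j$ and using (32) gives
$$\mathbb E\|f\|^2\le Cm\sum_{d=2}^m\frac{(d/m)^{13/12}}{d(d-1)}\le C.$$
Together with the first bound in (32) at $d=m-k$, this proves the proposition. ∎
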